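# A One-Lemma Risk Analysis for Nonparametric Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offset transfer learning fits a function on a source domain and corrects it by regressing its residuals on a target domain. The main theorem of [Wang *et al.*, 2016] bounds the $L_2$ risk of this method for orthogonal series estimators. In this paper, we derive that bound, without its sample-ratio penalty, from one bias–variance inequality used twice. The proof covers every bounded orthonormal basis, and more generally every basis satisfying a mild growth condition. Some condition is necessary: we show that the printed statement, which allows any basis, has a counterexample. Clipping the source estimate restores the bound for all bases. We also give a direct proof of the same paper's stability theorem.

## 1 Introduction

Labels are often scarce for the task of interest and plentiful for a related one. For example, a model of air quality may be well trained in one city and need only a small correction in another. If the correction is smoother than the model, a few target labels should suffice to learn it. However, the correction is fitted to residuals that contain the error of the source estimate. How much does this error cost? What must one know about it in order to bound the final risk?

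For a source function $f_0$ of smoothness $\gamma$ and an offset $g=f_1-f_0$ of smoothness $\rho$, Theorem 4.3 of [Wang *et al.*, 2016] states that

$$
\mathbb E\|f_1-\hat f_1\|_2=O\!\left(n_0^{-\frac1{2+\gamma^{-1}}}+n_1^{-\frac1{2+\rho^{-1}}}\Big(1+\frac{n_1}{n_0}\Big)^{\frac1{2+\rho^{-1}}}\right), \tag{1}
$$

where $n_0,n_1$ are the source and target sample sizes. (We read the exponents as in that paper's Lemmas 4.1 and 4.2.) The argument there splits the error into $f_0-\tilde f_0$ and $g-\hat g$. It regards the residuals as a biased sample of $g$, so the second part needs a separate analysis, which produces the factor $1+n_1/n_0$.

We do not split the error. Given the source data, the residuals are an *unbiased* sample of $f_1-\tilde f_0$, and the error in estimating that function is exactly $f_1-\hat f_1$. Both stages are therefore instances of one regression problem, and the source error enters only through its $L_2$ norm.

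**Contribution** We prove (1) from Parseval's identity and the variance of a sample mean (Lemma 4.1 and Theorem 4.2, which together are the whole proof). The conclusion is stronger than (1): it bounds the squared error, has explicit constants, and has no factor $1+n_1/n_0$. We add one hypothesis to the printed statement, condition (c) on the basis. It holds for all bounded bases, including the cosine basis used in the original experiments. Section 5, which the proof does not use, shows that (1) is false for unrestricted bases however the cutoffs are fixed. Section 3 treats the other theorem of [Wang *et al.*, 2016].

## 2 Related Work

The offset method is proposed in [Wang *et al.*, 2014]. In [Du *et al.*, 2017], its second stage is compared with an oracle that knows $f_0$. This requires a label-stability condition, followed by a separate analysis of each kernel estimator. Adaptive bounds with logarithmic factors are obtained for Gaussian kernel ridge regression in [Lin and Reimherr, 2024], and for local polynomials in a related model in [Cai and Pu, 2024]. More recently, [Ren *et al.*, 2026] recover the rate in (1), in probability and up to logarithms, from a covering-number theorem for clipped two-stage least squares. Our argument concerns the original estimator and needs no oracle comparison, covering number or concentration inequality. Residual fitting on top of a fixed predictor is also studied in [Zhou, 2026].

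The bias–variance calculation for a single series estimator is classical [Tsybakov, 2009]. The closest precedent for iterating it on residuals is in Monte Carlo approximation [Wasilkowski and Woźniakowski, 2007]; see Theorem 22.14 of [Novak and Woźniakowski, 2012] and Lemma 1 of [Krieg, 2019]. There a single function is observed without noise, at points drawn from a density adapted to the basis. Lemma 4.1 carries that idea over to two tasks, noisy labels and uniform design. The quantity in condition (c) is familiar from least squares approximation [Cohen *et al.*, 2013].

The stability theorem of [Wang *et al.*, 2016] adapts the convexity argument of [Bousquet and Elisseeff, 2002]. Working from optimality conditions instead is an established technique [Zhang, 2003; Cortes *et al.*, 2009], and we claim no novelty for it.

Our comparisons with [Wang *et al.*, 2016] refer to its published text. We did not have access to its online appendix, which may restrict the basis.

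## 3 Stability Analysis for Multi-Task Kernel Ridge Regression

This section is independent of the others, and its notation is local.

### 3.1 Formulation and Objective

Let $M$ be a positive definite task matrix with diagonal entries $M_t$, and let $k$ be a kernel with $k(x,x)\le\kappa^2$. On task–input pairs $z=(t,x)$, let $\mathcal H$ be the reproducing kernel Hilbert space of $k_M((s,x),(t,x'))=M_{s,t}k(x,x')$. The algorithm returns the minimizer $h\in\mathcal H$ of

$$
\frac1m\sum_{j=1}^m (y_j-h(z_j))^2+\|h\|_{\mathcal H}^2 .
$$

Let $h'$ be the minimizer with the $i$th term deleted and the factor $1/m$ kept, as in [Bousquet and Elisseeff, 2002]. Following [Wang *et al.*, 2016], labels and predictions are assumed to lie in $[-B,B]$. The squared loss is then $\sigma$-Lipschitz in the prediction, with $\sigma=4B$.

### 3.2 Uniform Stability

The uniform stability $\beta$ is the largest absolute difference between the losses of $h$ and $h'$, over all samples, indices $i$ and test points.

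**Theorem 3.1 ([Wang *et al.*, 2016], Theorem 3.3).** $\beta\le\frac{\sigma^2\kappa^2}{2m}\max_t M_t$.

*Proof.* Put $R^2=\kappa^2\max_tM_t$, so that $|f(z)|\le R\|f\|_{\mathcal H}$ for $f\in\mathcal H$. With $k_j=k_M(z_j,\cdot)$, the optimality conditions are

$$
mh=\sum_j(y_j-h(z_j))k_j,\qquad mh'=\sum_{j\ne i}(y_j-h'(z_j))k_j .
$$

Subtract them and take the inner product with $\delta=h-h'$:

$$
m\|\delta\|_{\mathcal H}^2=(y_i-h(z_i))\delta(z_i)-\sum_{j\ne i}\delta(z_j)^2\le \tfrac{\sigma}{2}R\|\delta\|_{\mathcal H}.
$$

Hence $|\delta(z)|\le\sigma R^2/(2m)$ for all $z$, and the loss changes by at most $\sigma$ times this. ∎

## 4 Upper Bounds on Transfer Learning

### 4.1 Model

We observe a source sample $Y_0$ and a target sample $Y_1$, consisting of pairs $(u_{ij},y_{ij})$ with

$$
y_{ij}=f_i(u_{ij})+\epsilon_{ij},\qquad i=0,1,\quad j=1,\dots,n_i .
$$

The points $u_{ij}$ are uniform on $[0,1]^d$. The errors $\epsilon_{ij}$ have a common law with mean zero and variance at most $\sigma^2$. All these variables are independent.

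### 4.2 Basis Functions and Projections

Let $\{\varphi_\alpha\}_{\alpha\in\mathbb Z^d}$ be the tensor products of an orthonormal basis $\{\varphi_i\}_{i\in\mathbb Z}$ of $L_2([0,1])$, and write $a_\alpha(f)=\langle f,\varphi_\alpha\rangle$. The *series estimate* from a sample $Y=\{(u_j,y_j)\}_{j=1}^n$ on a finite index set $M$ is

$$
\sum_{\alpha\in M}a_\alpha(Y)\varphi_\alpha,\qquad\text{where}\quad a_\alpha(Y)=\frac1n\sum_{j=1}^ny_j\varphi_\alpha(u_j).
$$

Put $K_M=\sum_{\alpha\in M}\varphi_\alpha^2$, so that $\int K_M=|M|$. For $\gamma\in(0,\infty)^d$, define

$$
\kappa_\gamma^2(\alpha)=\sum_{i=1}^d|\alpha_i|^{2\gamma_i},\qquad \gamma^{-1}=\sum_{i=1}^d\gamma_i^{-1},\qquad M_\gamma(t)=\{\alpha:\kappa_\gamma(\alpha)\le t\}.
$$

Every $\alpha\in M_\gamma(t)$ has $|\alpha_i|\le t^{1/\gamma_i}$ for each $i$, so

$$
|M_\gamma(t)|\le 3^d\,t^{\gamma^{-1}}\qquad(t\ge1). \tag{2}
$$

### 4.3 Theory

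Let $\mathcal F_{\gamma,A}$ be the class of $f$ with $\sum_\alpha\kappa_\gamma^2(\alpha)a_\alpha(f)^2\le A^2$ and $\|f\|_\infty\le f_{\max}$. The first two assumptions come from [Wang *et al.*, 2016].

**(a) Sobolev Ellipsoid Assumption.** $f_0\in\mathcal F_{\gamma,A}$.

**(b) Smooth Difference Assumption.** $g=f_1-f_0\in\mathcal F_{\rho,B}$.

**(c) Basis Growth Assumption.** For some $L$ and all $v\ge1$, $\ \|K_{M_\rho(v)}\|_\infty\le Lv^{2+\rho^{-1}}$.

If $|\varphi_i|\le\varphi_{\max}$ for all $i$, then (2) gives (c) with $L=(3\varphi_{\max}^2)^d$ and a factor $v^2$ to spare. The condition also admits unbounded bases. For instance, the squares of the first $m$ Haar functions sum to at most $2m$, so the Haar basis, listed along $0,1,-1,2,\dots$, satisfies (c) with $L=6^d$.

**Estimator:** Let $\tilde f_0$ be the series estimate from $Y_0$ on $M_\gamma(t)$. Let $\hat g$ be the series estimate on $M_\rho(v)$ from the residuals $y_{1j}-\tilde f_0(u_{1j})$. The transfer estimator is $\hat f_1=\tilde f_0+\hat g$.

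**Risk Analysis:** We bound the risk of estimating a smooth function plus an arbitrary perturbation. Write $C=3^d(f_{\max}^2+\sigma^2)$.

**Lemma 4.1.** *Fix $h\in\mathcal F_{\gamma,A}$, $r\in L_2$ and $1\le t\le n^{1/(2+\gamma^{-1})}$. Let $\hat h$ be the series estimate on $M=M_\gamma(t)$ from a sample $Y$ of $n$ noisy values of $h+r$, drawn as in Section 4.1. Then, for any basis,*

$$
\mathbb E\|h+r-\hat h\|_2^2\le \frac{2(A^2+C)}{t^2}+2\int r^2\Big(1+\frac{K_M}{n}\Big).
$$

*Proof.* Each $a_\alpha(Y)$ averages $n$ independent terms with mean $a_\alpha(h+r)$ and second moment at most $\int((h+r)^2+\sigma^2)\varphi_\alpha^2$. By Parseval's identity and $(a+b)^2\le2a^2+2b^2$,

$$
\begin{aligned}
\mathbb E\|h+r-\hat h\|_2^2
&\le\sum_{\alpha\notin M}a_\alpha(h+r)^2+\frac1n\int\big((h+r)^2+\sigma^2\big)K_M\\
&\le 2\sum_{\alpha\notin M}a_\alpha(h)^2+2(f_{\max}^2+\sigma^2)\frac{|M|}{n}+2\int r^2\Big(1+\frac{K_M}n\Big).
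\end{aligned}
$$

The last sum is at most $A^2/t^2$ because $\kappa_\gamma>t$ outside $M$, and $|M|/n\le3^d/t^2$ by (2). ∎

**Transfer Estimator Risk:** The main theorem is two applications of the lemma.

**Theorem 4.2.** *Assume (a)–(c). For $1\le t\le n_0^{1/(2+\gamma^{-1})}$ and $1\le v\le n_1^{1/(2+\rho^{-1})}$,*

$$
\mathbb E\|f_1-\hat f_1\|_2^2\le\frac{4(1+L)(A^2+C)}{t^2}+\frac{2(B^2+C)}{v^2}. \tag{3}
$$

*In particular, the largest such $t$ and $v$ give*

$$
\mathbb E\|f_1-\hat f_1\|_2=O\Big(n_0^{-\frac1{2+\gamma^{-1}}}+n_1^{-\frac1{2+\rho^{-1}}}\Big), \tag{4}
$$

*which implies (1).*

*Proof.* Let $r=f_0-\tilde f_0$. Lemma 4.1 with $h=f_0$ and zero perturbation gives

$$
\mathbb E\|r\|_2^2\le2(A^2+C)/t^2 .
$$

Now condition on $Y_0$. Then $r$ is fixed, the residuals are a noisy sample of $g+r$, and $f_1-\hat f_1=g+r-\hat g$. By (c), $K_{M_\rho(v)}\le Ln_1$. So Lemma 4.1 with $h=g\in\mathcal F_{\rho,B}$ gives

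$$
\mathbb E\big[\|f_1-\hat f_1\|_2^2\,\big|\,Y_0\big]\le 2(B^2+C)/v^2+2(1+L)\|r\|_2^2 .
$$

Averaging over $Y_0$ proves (3), and Jensen's inequality gives (4). ∎

**Remark (the original bounds).** The proof uses neither $n_1=O(n_0)$ nor $f_1\in\mathcal F_{\gamma,A}$. For $n_0,n_1\ge2$, the smaller cutoff $v=(1/n_0+1/n_1)^{-1/(2+\rho^{-1})}$ is also allowed, and it yields precisely the expression in (1). The biased-sample bound, Lemma 4.2 of [Wang *et al.*, 2016], is now a corollary, since $g-\hat g=(f_1-\hat f_1)-r$.

**Remark (arbitrary bases).** Suppose $\tilde f_0$ is clipped to $[-f_{\max},f_{\max}]$, both in the residuals and in $\hat f_1$. Clipping does not increase $|r|$, and it ensures $|r|\le2f_{\max}$. Therefore

$$
\frac1{n_1}\int r^2K_{M_\rho(v)}\le4f_{\max}^2\frac{|M_\rho(v)|}{n_1}\le\frac{4C}{v^2}.
$$

With this in place of (c), the same proof bounds the squared risk by $4(A^2+C)/t^2+(2B^2+10C)/v^2$. Thus the clipped estimator satisfies (4) for *every* orthonormal basis.

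## 5 A Counterexample for Unrestricted Bases

In this section, we show that (c) cannot simply be deleted for the unclipped estimator. Take $d=1$, $\gamma=1/4$, $\rho=1/3$, $n_0=N^6$, $n_1=N^5$ and standard Gaussian noise. The bound (1) is then $O(1/N)$.

**Proposition 5.1.** *There are an orthonormal basis, constants $A,B,f_{\max}$, and fixed functions $f_0,f_1\in\mathcal F_{\gamma,A}$ with $f_1-f_0\in\mathcal F_{\rho,B}$, such that $N\,\mathbb E\|f_1-\hat f_1\|_2\to\infty$ for all deterministic cutoffs $t=t(N)$, $v=v(N)$.*

*Proof.* **Construction.** Let $\xi_k$, $k\in\mathbb Z$, be orthogonal functions equal to $\pm1$ on $[1/2,1]$ and to $0$ elsewhere, such as rescaled Rademacher functions. For $k\ge1$, let $I_k=[2^{-k-1},2^{-k})$ and $s_k=2^{k/2}\mathbf 1_{I_k}$. With $S=\{-3^j:j\ge1\}$, the functions

$$
\varphi_k=\xi_k+s_k\quad(k\ge1),\qquad \varphi_k=\sqrt2\,\xi_k\quad(k\le0,\ k\notin S)
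$$

are orthonormal. Assign to the indices in $S$ an orthonormal basis of their orthogonal complement that includes every $\xi_k-s_k$, $k\ge1$. Set

$$
f_0=\sum_{j\ge1}2^{-2j/7}\varphi_{-2^j},\qquad g=\sum_{j\ge1}2^{-2j/5}\varphi_{-2^j},\qquad f_1=f_0+g .
$$

These functions are bounded. They lie in the required ellipsoids because $2/7>\gamma$ and $2/5>\rho>\gamma$.

The two index sets have the form $\{|k|\le D_0\}$ and $\{|k|\le D_1\}$ for integers $D_0,D_1$. Suppose the risk is $O(1/N)$ along a subsequence, and take $N$ large in it. With $\Delta_k=a_k(f_1-\hat f_1)$, Jensen's inequality gives

$$
\sum_k(\mathbb E|\Delta_k|)^2\le\big(\mathbb E\|f_1-\hat f_1\|_2\big)^2\lesssim N^{-2}. \tag{5}
$$

We also use the following bound, for a fixed function $w$, uniform points $u_i$, and standard Gaussian noise independent of $(c,u_1,\dots,u_n)$:

$$
\mathbb E\Big|c+\frac1n\sum_{i=1}^n\epsilon_iw(u_i)\Big|\ge\frac{\sqrt{2/\pi}}{n}\,\mathbb E\Big(\sum_{i=1}^n w(u_i)^2\Big)^{1/2}\ge\frac{\|w\|_1}{2\sqrt n}. \tag{6}
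$$

The first step holds because a shift cannot reduce the absolute mean of a centered Gaussian. The second is Cauchy–Schwarz.

**The cutoffs.** For $|k|>D_1$, we have $\mathbb E\Delta_k=a_k(g)+a_k(f_0)\mathbf 1\{|k|>D_0\}$, and both terms are nonnegative. Apply (5) to $k=-2^j$, with $j\ge1$ least such that $2^j>D_1$, and then least such that $2^j>\max(D_0,D_1)$. This gives

$$
D_1\gtrsim N^{5/2},\qquad \max(D_0,D_1)\gtrsim N^{7/2}.
$$

For $k\ge1$ we have $\|\varphi_k\|_1\ge1/2$. Applied to the target noise, (6) gives $\mathbb E|\Delta_k|\ge1/(4\sqrt{n_1})$ for $1\le k\le D_1$. By (5), $D_1\lesssim N^3$, and hence $D_0>D_1$. Applied to the source noise, (6) gives $\mathbb E|\Delta_k|\ge1/(4\sqrt{n_0})$ for $D_1<k\le D_0$. By (5), $D_0\lesssim N^4$.

**The spikes.** Call an integer $k\in(D_1/2,D_1]$ *good* if $\xi_k-s_k$ is not among the $\varphi_l$ with $|l|\le D_0$. Only $O(\log N)$ such $l$ lie in $S$, so there are $\gtrsim N^{5/2}$ good indices. For a good $k$, put

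$$
G_{kl}=\frac1{n_1}\sum_j\varphi_k(u_{1j})\varphi_l(u_{1j}),\qquad w_k=\sum_{|l|\le D_0}G_{kl}\varphi_l-\varphi_k .
$$

Expanding the definition of $\hat f_1$ gives

$$
\Delta_k=a_k(f_1)-a_k(Y_1)+\frac1{n_0}\sum_iy_{0i}\,w_k(u_{0i}).
$$

Since $|\xi_k|\le1$, $2\xi_k=\varphi_k+(\xi_k-s_k)$ and $k$ is good, $\|w_k\|_1\ge\langle w_k,\xi_k\rangle=(G_{kk}-1)/2$. Applying (6) conditionally on $Y_1$,

$$
\mathbb E\big[|\Delta_k|\,\big|\,Y_1\big]\ge\frac{G_{kk}-1}{4\sqrt{n_0}}. \tag{7}
$$

Let $J=\bigcup_{l>D_1/2}I_l$, so that $n_1|J|\le n_12^{-D_1/2}\to0$. Let $H_k$ be the event that exactly one target point lies in $J$ and that this point lies in $I_k$. These events are disjoint, and

$$
\mathbb P(H_k)=n_12^{-k-1}(1-|J|)^{n_1-1}\ge n_12^{-k-2}.
$$

On $H_k$ we have $G_{kk}\ge2^k/n_1\ge2$, so $G_{kk}-1\ge2^{k-1}/n_1$. By (7),

$$
\mathbb E\|f_1-\hat f_1\|_2\ge\sum_{k\text{ good}}\mathbb E\big[|\Delta_k|\mathbf 1_{H_k}\big]\ge\sum_{k\text{ good}}\frac1{32\sqrt{n_0}}\gtrsim N^{-1/2}.
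$$

This contradicts the assumed rate $O(1/N)$. ∎

## 6 Conclusion

Once the source sample is fixed, the second stage of offset transfer learning is an ordinary regression. One bias–variance inequality therefore handles both stages, and the risk is at most a constant times the source rate plus the offset rate. This holds for the original estimator under a mild condition on the basis, which cannot be omitted, and for the clipped estimator with any basis.

## References

[Bousquet and Elisseeff, 2002] Olivier Bousquet and André Elisseeff. Stability and generalization. *JMLR*, 2002.

[Cai and Pu, 2024] T. Tony Cai and Hongming Pu. Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272, 2024.

[Cohen *et al.*, 2013] Albert Cohen, Mark A. Davenport, and Dany Leviatan. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 2013.

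[Cortes *et al.*, 2009] Corinna Cortes, Mehryar Mohri, and Afshin Rostamizadeh. $L_2$ regularization for learning kernels. In *UAI*, 2009.

[Du *et al.*, 2017] Simon S. Du, Jayanth Koushik, Aarti Singh, and Barnabás Póczos. Hypothesis transfer learning via transformation functions. In *NIPS*, 2017.

[Krieg, 2019] David Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*, 2019. arXiv:1705.04567.

[Lin and Reimherr, 2024] Haotian Lin and Matthew Reimherr. Smoothness adaptive hypothesis transfer learning. In *ICML*, 2024.

[Novak and Woźniakowski, 2012] Erich Novak and Henryk Woźniakowski. *Tractability of Multivariate Problems, Volume III*. European Mathematical Society, 2012.

[Ren *et al.*, 2026] Junpeng Ren, Carlos Misael Madrid Padilla, Yanzhen Chen, and Oscar Hernan Madrid Padilla. Transfer learning in nonparametric regression with deep ReLU networks. In *ICML*, 2026. arXiv:2608.20255.

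[Tsybakov, 2009] Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Wang *et al.*, 2014] Xuezhi Wang, Tzu-Kuo Huang, and Jeff Schneider. Active transfer learning under model shift. In *ICML*, 2014.

[Wang *et al.*, 2016] Xuezhi Wang, Junier B. Oliva, Jeff Schneider, and Barnabás Póczos. Nonparametric risk and stability analysis for multi-task learning problems. In *IJCAI*, 2016.

[Wasilkowski and Woźniakowski, 2007] Grzegorz W. Wasilkowski and Henryk Woźniakowski. The power of standard information for multivariate approximation in the randomized setting. *Mathematics of Computation*, 2007.

[Zhang, 2003] Tong Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 2003.

[Zhou, 2026] Yan Zhou. Black-box assisted regression: Phase transitions and minimax optimality. arXiv:2606.25743, 2026.
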